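# Why Does a Ratio of Correlations Decide What a Neuron Can Learn with STDP?

Claude

*Autonomous unpublished manuscript*

A neuron whose output is clamped to a teacher signal can acquire the teacher's weights through spike-timing-dependent plasticity (STDP), provided that the correlations among its inputs permit it. Legenstein, Naeger, and Maass (2005) determined exactly when this happens on average for a linear Poisson neuron. We give a shorter proof of their criterion, which needs neither a formula for the equilibrium weights nor a passage from local to global stability. It rests on three properties of one function, the synaptic drift. The drift decreases with the weight, which gives convergence. It increases with a ratio of correlations, which gives necessity. Its dependence on the weight disappears in the additive limit, which gives sufficiency. Since nothing else is used, the same proof covers a general class of soft weight bounds.

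## 1 Introduction

Much of the theory of STDP studies the mean drift of the synaptic weights, which is determined by correlations between input and output spikes (Kempter, Gerstner, & van Hemmen, 1999). When the updates depend on the current weight, a synapse can settle at an intermediate value where potentiation and depression balance. This has been studied for multiplicative rules (Rubin, Lee, & Sompolinsky, 2001), for power laws (Gütig, Aharonov, Rotter, & Sompolinsky, 2003), and in recurrent networks (Gilson, Burkitt, Grayden, Thomas, & van Hemmen, 2010).

Legenstein, Naeger, and Maass (2005), cited below as LNM, applied this approach to supervised learning. Their main result (LNM, theorem 2) is a necessary and sufficient condition for a binary weight vector to be learnable from correlated Poisson inputs. Their proof solves for the equilibrium, perturbs it to establish local stability, invokes a separate theorem to obtain global convergence, and finally takes a limit in the formula for the equilibrium. The criterion also appears in a conference version (Legenstein & Maass, 2005). We know of no published proof that takes another route.

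The present proof uses only the sign of the drift. Its closest antecedent is a remark following equation 4.27 of LNM: for uncorrelated inputs, the learned weights are ordered like the target weights, whereas input correlations can destroy this order. We use the fact that, for any correlations, the learned weights are ordered like the ratios that occur in the criterion. The computation of the drift and the choice of learning parameters are those of LNM. The convergence step is the standard argument for scalar differential equations, which also underlies their theorem 1.

Section 2 fixes the model. Section 3 contains the criterion, its proof, and two corollaries, and section 4 compares the two proofs. The appendixes check that the ratios and trajectories in the statement are well defined. No result of LNM is assumed.

## 2 Models for Inputs, Teacher, and Plasticity

We work in the setting of section 4.2 of LNM. A spike train is regarded both as a set of times and as a sum of $\delta$-functions, and $\langle\cdot\rangle_E$ denotes the ensemble average. Each input $S_1,\dots,S_n$ is a homogeneous Poisson spike train on $\mathbb R$ with rate $r>0$. The inputs may depend on one another in any way for which the correlations $\langle S_i(t)S_k(t+u)\rangle_E$ are independent of $t$.[^1]

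The teacher is a linear Poisson neuron with target weights $\mathbf w^*\in\{0,1\}^n$. Given the inputs, its output $S^*$ is a Poisson process with rate

$$
R^*(t)=\sum_{k=1}^n w_k^*\int_0^\infty ds'\,\epsilon(s')\,S_k(t-s'), \tag{2.1}
$$

where the response kernel satisfies $\epsilon\ge0$ and $\int_0^\infty ds'\,\epsilon(s')=1$. The learning neuron is forced to emit $S^*$. Its input-output correlations

$$
C_i(s)=\langle S_i(t)S^*(t+s)\rangle_E
$$

therefore do not depend on its own weights $\mathbf w\in[0,1]^n$.

We write the two halves of the learning window as probability densities: $K_+(s)=\tau^{-1}e^{-s/\tau}$ for $s>0$ and $K_-(s)=\tau^{-1}e^{s/\tau}$ for $s\le0$, each being zero elsewhere. For amplitudes $W_+,W_->0$ and an exponent $\mu>0$, the averaged learning dynamics (LNM, equation 4.12) is

$$
\dot w_i=\tau W_+(1-w_i)^\mu\int ds\,K_+(s)C_i(s)\;-\;\tau W_-\,w_i^\mu\int ds\,K_-(s)C_i(s). \tag{2.2}
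$$

The factors $(1-w_i)^\mu$ and $w_i^\mu$ are the soft bounds of Gütig et al. (2003). Additive STDP corresponds to the limit $\mu\to0$.

## 3 The Learnability Criterion for Supervised STDP: A Proof by Monotonicity

**3.1 The Criterion and Its Proof.** The following notion is that of definition 1 in LNM.

**Definition 1.** *A target $\mathbf w^*\in\{0,1\}^n$ can be learned if $W_+,W_->0$ can be chosen, independently of $\mu$, so that:*

*i. For each $\mu>0$, all solutions of equation 2.2 that start in $[0,1]^n$ converge to a common point $\mathcal W(\mu)\in(0,1)^n$.*

*ii. $\mathcal W(\mu)\to\mathbf w^*$ as $\mu\to0$.*

The input statistics enter through the window correlations

$$
c_{ik}^\pm=\frac1{r^2}\int ds\,K_\pm(s)\int_0^\infty ds'\,\epsilon(s')\,\langle S_i(t)S_k(t+s-s')\rangle_E . \tag{3.1}
$$

These equal the quantities in equations 4.14 and 4.15 of LNM, where 1 is subtracted inside the integrals and added outside. The two constants cancel because $K_\pm$ and $\epsilon$ have integral 1. Every $c_{ik}^\pm$ is positive and finite (see appendix A). For $\mathbf w^*\ne\mathbf 0$, each synapse thus has a well-defined ratio

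$$
\rho_i=\frac{\sum_{k=1}^n w_k^*c_{ik}^+}{\sum_{k=1}^n w_k^*c_{ik}^-}>0 . \tag{3.2}
$$

**Theorem 1** (LNM, theorem 2). *In the model of section 2, a target $\mathbf w^*\in\{0,1\}^n$ can be learned if and only if $\mathbf w^*\neq\mathbf 0$ and $\rho_i>\rho_j$ whenever $w_i^*=1$ and $w_j^*=0$.*

In words, STDP ranks the synapses by $\rho_i$. The learning parameters can cut this ranking at any level, but they cannot reorder it.

**Proof.** Conditioning on the inputs replaces $S^*$ by $R^*$ in $C_i$. Equations 2.1 and 3.1 then give

$$
\int ds\,K_\pm(s)C_i(s)=r^2\sum_{k=1}^n w_k^*c_{ik}^\pm .
$$

If $\mathbf w^*=\mathbf 0$, no weight ever moves, so the solutions have no common limit. Let $\mathbf w^*\ne\mathbf 0$, and put $\theta=W_-/W_+$. Equation 2.2 now says that $\dot w_i$ is a positive constant times $g_\mu(\rho_i,w_i)$, where

$$
g_\mu(\rho,x)=\rho\,(1-x)^\mu-\theta\,x^\mu . \tag{3.3}
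$$

*Convergence.* As $x$ runs from 0 to 1, $g_\mu(\rho_i,x)$ decreases strictly and continuously from a positive to a negative value. It therefore has a single zero $x_i(\mu)\in(0,1)$, and

$$
g_\mu(\rho_i,x)\ \text{ has the same sign as }\ x_i(\mu)-x . \tag{3.4}
$$

Thus $w_i$ always moves toward $x_i(\mu)$, at a speed that is bounded away from zero outside any neighborhood of that point. Hence $w_i(t)\to x_i(\mu)$ from every initial value. So $\mathbf w^*$ can be learned exactly if, for some $\theta>0$, we have $x_i(\mu)\to w_i^*$ for all $i$ as $\mu\to0$.

*Necessity.* Take such a $\theta$, and suppose that $\rho_i\le\rho_j$. Since $g_\mu$ is nondecreasing in $\rho$,

$$
g_\mu(\rho_i,x_j(\mu))\le g_\mu(\rho_j,x_j(\mu))=0 .
$$

By relation 3.4, $x_i(\mu)\le x_j(\mu)$, and letting $\mu\to0$ gives $w_i^*\le w_j^*$. Hence $w_i^*>w_j^*$ forces $\rho_i>\rho_j$.

*Sufficiency.* Choose $\theta>0$ strictly below every $\rho_i$ with $w_i^*=1$ and strictly above every $\rho_j$ with $w_j^*=0$ (if there are any). Fix $x\in(0,1)$. Then

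$$
g_\mu(\rho_i,x)\to\rho_i-\theta\qquad\text{as }\mu\to0 .
$$

By relation 3.4, for all small $\mu$ we have $x_i(\mu)>x$ if $w_i^*=1$, and $x_i(\mu)<x$ if $w_i^*=0$. Since $x\in(0,1)$ was arbitrary, $x_i(\mu)\to w_i^*$. $\square$

**3.2 Stability and General Soft Bounds.** The auxiliary theorem on which the original proof is built now comes out as a by-product.

**Corollary 1** (LNM, theorem 1). *The same targets can be learned if condition i of definition 1 asks only that $\mathcal W(\mu)\in(0,1)^n$ be an equilibrium that attracts all solutions starting sufficiently close to it.*

**Proof.** For $\mathbf w^*\ne\mathbf 0$, the point $(x_1(\mu),\dots,x_n(\mu))$ is the only equilibrium and attracts every solution. Both versions of condition i thus say that $\mathcal W(\mu)$ is this point. For $\mathbf w^*=\mathbf 0$, all solutions are constant and both versions fail. $\square$

The proof of theorem 1 also shows that the power law plays no role in the criterion.

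**Corollary 2.** *Replace $(1-w_i)^\mu$ and $w_i^\mu$ in equation 2.2 by $f_+^\mu(w_i)$ and $f_-^\mu(w_i)$, where $f_\pm^\mu$ are continuous on $[0,1]$ and:*

*i. $f_+^\mu$ is strictly decreasing, with $f_+^\mu(1)=0$.*

*ii. $f_-^\mu$ is strictly increasing, with $f_-^\mu(0)=0$.*

*iii. $f_\pm^\mu(x)\to1$ as $\mu\to0$, for each $x\in(0,1)$.*

*Then theorem 1 holds unchanged.*

**Proof.** Put $g_\mu(\rho,x)=\rho f_+^\mu(x)-\theta f_-^\mu(x)$. This function decreases strictly and continuously in $x$ from a positive to a negative value. It is nondecreasing in $\rho$, and it tends to $\rho-\theta$ for $x\in(0,1)$. No other property of function 3.3 was used in the proof of theorem 1 or in appendix B. $\square$

An example is the rule with unequal exponents, $f_+^\mu(x)=(1-x)^{a\mu}$ and $f_-^\mu(x)=x^{b\mu}$ with fixed $a,b>0$. LNM simulate such a rule in their section 6.2, but prove the criterion only for equal exponents.

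## 4 Discussion

The ratios $\rho_i$ decide learnability because teacher forcing reduces every synapse, up to its speed, to the same scalar equation with $\rho_i$ as a monotone parameter. The learned weights inherit the order of the ratios, and the additive limit pushes them to 1 or 0 according to whether $\rho_i$ lies above or below $W_-/W_+$.

The proof of LNM is also elementary, and the gain here lies in the steps that are no longer needed. Relation 3.4 takes the place of the solution for the equilibrium (their equations 4.19 and 4.20), the perturbation analysis (their equation 4.21), and the equivalence of stability and learnability (their theorem 1). Necessity becomes a direct comparison of two synapses, in which the position of $\theta$ is irrelevant, so the borderline case $\rho_i=\theta$ never has to be examined. One could shorten the original proof just by merging its two stability arguments. It would then still depend on the closed form of the equilibrium, which is special to equal exponents. Corollary 2 shows that the criterion does not depend on this algebra.

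Like the original theorem, all statements here concern the averaged dynamics, equation 2.2. They make no claim about fluctuations in a single trial or about integrate-and-fire neurons.

## Appendix A: The Window Correlations Are Positive and Finite

Positivity is discussed in note 6 of LNM. We verify both properties here. By equation 3.1 and our note 1, $r^2c_{ik}^\pm=\int_0^\infty ds'\,\epsilon(s')I(s')$, where

$$
I(s')=\Big\langle\sum_{t\in S_i\cap[0,1)}\ \sum_{t'\in S_k}K_\pm(t'+s'-t)\Big\rangle_E .
$$

Since $\epsilon$ is a probability density, it is enough to show that $I$ is positive and bounded.

With probability 1, $S_k$ has spikes arbitrarily far in the past and in the future, and then every inner sum is positive. With probability $1-e^{-r}$, the outer sum is nonempty. Hence $I(s')>0$.

Let $N$ count the spikes of $S_i$ in $[0,1)$. For $m\in\mathbb Z$, let $N_m$ count the spikes $t'$ of $S_k$ with $t'+s'\in[m,m+1)$. Both counts are Poisson with mean $r$, so $\langle NN_m\rangle_E\le\frac12\langle N^2+N_m^2\rangle_E=r+r^2$. Each of these $NN_m$ pairs of spikes satisfies $|t'+s'-t|\ge|m|-1$. Therefore

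$$
I(s')\le\frac{r+r^2}{\tau}\sum_{m\in\mathbb Z}e^{(1-|m|)/\tau},
$$

which is finite and independent of $s'$.

## Appendix B: Existence and Uniqueness of the Weight Trajectories

Definition 1 presupposes that equation 2.2 has solutions, although its right-hand side need not be Lipschitz at 0 and 1. The case $\mathbf w^*=\mathbf 0$ is trivial. Otherwise, extend $g_\mu(\rho_i,\cdot)$ to $\mathbb R$ by its values at 0 and 1. The extension is continuous and bounded, so Peano's existence theorem gives a solution for all $t\ge0$ from any initial value. It is nonincreasing, so the squared difference of two solutions cannot grow, which gives uniqueness. It is positive for $x\le0$ and negative for $x\ge1$, so a solution that starts in $[0,1]$ stays there.

[^1]: Correlations may contain $\delta$-functions and are read as nonnegative measures in the lag. For measurable $h\ge0$, the integral $\int du\,h(u)\langle S_i(t)S_k(t+u)\rangle_E$ means $\big\langle\sum_{t\in S_i\cap[0,1)}\sum_{t'\in S_k}h(t'-t)\big\rangle_E$, and likewise with $S^*$ in place of $S_k$. Every exchange of sums, integrals, and averages in this article involves nonnegative terms and is justified by Tonelli's theorem.
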